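\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\inte}{\operatorname{int}_{\X}}
\newcommand{\sat}{\operatorname{sat}}

\title{A Direct Proof of Attractivity of Contractive Sets for\\ Discrete-Time Uncertain Nonlinear Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Anderson, Hernandez-Vargas and Giordano on discrete-time switched systems with continuous modes and compact state and uncertainty sets: every compact robust control contractive set is robustly locally attractive under an explicit state-feedback switching law. The original proof builds a Lyapunov-like function from distances between the boundaries of controllable sets. We replace that construction by two classical facts: the projection of a compact set is compact, and the number of steps needed to reach the target drops at each step. Under the same assumptions, the argument yields finite-time convergence and Lyapunov stability, and shows that the law works on the entire domain of attraction. A scalar case study illustrates the result and shows that feedback is indispensable.
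\end{abstract}

\noindent\textit{Keywords:} switched systems; bounded uncertainty; contractive sets; finite-time attractivity.

\section{Introduction}

In a switched system, the state evolves according to one of several modes at each time \citep{liberzon2003}. When a controller chooses the mode and an unknown disturbance keeps acting on the state, convergence to a point is generally out of reach, and the natural goal is convergence to a set.

Set-theoretic control approaches this goal by working backwards from the target \citep{blanchini2015}. The recursion that generates robust controllable sets goes back at least to \citet{bertsekas1971}. Steering the state from each of these sets into the previous one is the principle of robust minimum-time control \citep{blanchini1992,mayne1997}, and related iterations are used for reach-and-stay synthesis in nonlinear systems \citep{li2018}. \citet{rakovic2006} express robust controllable sets through projections and set differences.

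Contractivity asks that a set can be steered into its own interior. It is a controlled counterpart of the trapping regions of topological dynamics \citep{conley1978}, and conditions of this kind characterise the stabilisability of linear switched systems \citep{fiacchini2014}. For linear systems without uncertainty, \citet[Lemma~2.4]{anderson2019} show that a compact convex contractive set lies in the relative interior of its one-step controllable set, and use this to obtain finite-time convergence in predictive control. For linear systems with disturbances, \citet{liu2022} study the growth of controllable sets under a similar interior condition.

For uncertain nonlinear switched systems, \citet[Theorem~6]{anderson2025} show that a robust control contractive set is robustly locally attractive, and they give a stabilising switching law. Theirs is the only proof of this theorem that we know. It establishes strict nesting of all controllable sets, bounds the gaps between their boundaries, assembles an \emph{Attractivity Guarantee (AG)-function} from these data, and deduces convergence from the summability of its decrements.

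Here, we prove the same theorem, for the same law and under the same assumptions (continuous modes; compact state, uncertainty and target sets), without this chain of results. One set identity shows that a whole neighbourhood of the target can be sent into it in one step (Proposition~\ref{prop:open}). One inequality between integers shows that the law reaches the target and stays there (Proposition~\ref{prop:descent}). Neither idea is new: the identity is of the type used by \citet{rakovic2006}, and the inequality is the minimum-time principle. Our contribution is the observation that they suffice, and that they give finite-time convergence and Lyapunov stability as well (Theorem~\ref{thm:main}). The proof uses only elementary topology and ends before Section~\ref{sec:cons}, where we collect some consequences. Section~\ref{sec:example} works out an example.

\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and $\N_q=\{1,\dots,q\}$. Open sets, neighbourhoods and the interior $\inte(\cdot)$ are always relative to the state set $\X\subset\R^n$. The Euclidean distance from $x$ to $\Omega$ is $d(x,\Omega)$, and $N_r(\Omega):=\{x\in\X\colon d(x,\Omega)\le r\}$.

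\section{Model Class and Preliminaries}

We work in the setting of \citet{anderson2025}. The system is
\begin{equation}\label{eq:sys}
x(k+1)=f_{\sigma(k)}(x(k),w(k)),
\end{equation}
with state $x(k)\in\X$, uncertainty $w(k)\in\W$ and controlled mode $\sigma(k)\in\N_q$. Both $\X$ and $\W$ are nonempty compact subsets of $\R^n$, and each $f_i\colon\X\times\W\to\X$ is continuous. The possible successors of $x$ under mode $i$ form the set $\bPhi(x,i):=\{f_i(x,w)\colon w\in\W\}$.

\begin{definition}\textbf{(Robust controllable sets.)}\label{def:C}
For any $S\subseteq\X$, let
\[
\CC(i,S):=\{x\in\X\colon\bPhi(x,i)\subseteq S\},\qquad \CC(S):=\bigcup_{i\in\N_q}\CC(i,S).
\]
Further, let $\CC^0(S):=S$, $\CC^{k+1}(S):=\CC(\CC^k(S))$ and $\CC_\infty(S):=\bigcup_{k\in\N}\CC^k(S)$.
\end{definition}

The operator $\CC$ is monotone: $S\subseteq S'$ implies $\CC(S)\subseteq\CC(S')$.

\begin{definition}\textbf{(Invariant and contractive sets.)}
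A nonempty compact set $\Omega\subseteq\X$ is a \emph{robust control invariant set} (RCIS) if $\Omega\subseteq\CC(\Omega)$, and a \emph{robust control contractive set} (RCCS) if $\Omega\subseteq\CC(\inte(\Omega))$.
\end{definition}

Thus each point of a RCCS admits a mode that puts all its successors in $\inte(\Omega)$. By monotonicity, contractivity implies invariance.

\begin{definition}\textbf{(Attractivity and stability.)}\label{def:attr}
The \emph{domain of attraction} $\D(\Omega)$ consists of the initial states for which some rule, choosing $\sigma(k)$ from $x(0),\dots,x(k)$, ensures $d(x(k),\Omega)\to0$ for every uncertainty sequence. The set $\Omega$ is \emph{robustly locally attractive} if $\D(\Omega)$ is a neighbourhood of $\Omega$. It is \emph{robustly Lyapunov stable} under a given law if, for every $\varepsilon>0$, there is $\delta>0$ such that all closed-loop trajectories starting in $N_\delta(\Omega)$ remain in $N_\varepsilon(\Omega)$.
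\end{definition}

\begin{remark}\label{rem:feedback}
Modes are chosen in feedback, as they are in the switching law of \citet[Theorem~6]{anderson2025}. Definition~2 of that paper is phrased in terms of switching sequences, and could be read as requiring one sequence fixed in advance. The theorem is false under that reading; see Section~\ref{sec:example}.
\end{remark}

\begin{definition}\textbf{($\kappa$-function and switching law.)}
For a RCIS $\Omega$ and $x\in\CC_\infty(\Omega)$, let
\[
\kappa(x):=\min\{k\in\N\colon x\in\CC^k(\Omega)\},\qquad m(x):=\max\{\kappa(x)-1,\,0\},
\]
and
\begin{equation}\label{eq:law}
\sigma(x):=\min\big\{i\in\N_q\colon x\in\CC\big(i,\CC^{m(x)}(\Omega)\big)\big\}.
\end{equation}
\end{definition}

This is the law (16) of \citet{anderson2025}, with its two cases merged: it aims at $\CC^{\kappa(x)-1}(\Omega)$ when $x\notin\Omega$, and at $\Omega$ when $x\in\Omega$.

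\section{Controllable Sets for Set Attractivity}\label{sec:main}

The first proposition is the only step of the proof that uses continuity.

\begin{proposition}\label{prop:open}
If $S\subseteq\X$ is open, then so is $\CC(S)$.
\end{proposition}
\begin{proof}
A state lies outside $\CC(S)$ exactly when, for every mode, some uncertainty sends it outside $S$. With $\pi(x,w):=x$, this reads
\[
\X\setminus\CC(S)=\bigcap_{i\in\N_q}\pi\big(f_i^{-1}(\X\setminus S)\big).
\]
Each preimage is closed in $\X\times\W$, hence compact. Its projection is therefore compact, and the intersection is closed.
\end{proof}

The second proposition uses no topology.

\begin{proposition}\label{prop:descent}
If $\Omega$ is a RCIS and $x\in\CC_\infty(\Omega)$, then $\sigma(x)$ is well defined, and every $z\in\bPhi(x,\sigma(x))$ lies in $\CC_\infty(\Omega)$ and satisfies $\kappa(z)\le\max\{\kappa(x)-1,0\}$.
\end{proposition}
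\begin{proof}
We have $x\in\CC(\CC^{m(x)}(\Omega))$, by the definition of $\kappa$ if $x\notin\Omega$ and by invariance if $x\in\Omega$. So the set in \eqref{eq:law} is nonempty, and the selected mode gives $z\in\CC^{m(x)}(\Omega)$.
\end{proof}

Together they give the theorem of \citet{anderson2025}, with the additional conclusions (i) and (ii).

\begin{theorem}\label{thm:main}
Every RCCS $\Omega$ of system~\eqref{eq:sys} is robustly locally attractive, and the switching law \eqref{eq:law} stabilises it on the neighbourhood $\CC_\infty(\Omega)$. More precisely, under this law and for every uncertainty sequence:
\begin{enumerate}
\item[(i)] a trajectory starting in $\CC_\infty(\Omega)$ remains there, and $x(k)\in\Omega$ for all $k\ge\kappa(x(0))$;
\item[(ii)] there is $\rho>0$, independent of the uncertainty, such that $N_\rho(\Omega)\subseteq\CC(\Omega)$, and $\Omega$ is robustly Lyapunov stable.
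\end{enumerate}
\end{theorem}
\begin{proof}
Iterating Proposition~\ref{prop:descent} gives $x(k)\in\CC_\infty(\Omega)$ and $\kappa(x(k))\le\max\{\kappa(x(0))-k,0\}$, which is (i). Contractivity and monotonicity give
\[
\Omega\subseteq\CC(\inte(\Omega))\subseteq\CC(\Omega),
\]
and the middle set is open by Proposition~\ref{prop:open}. Hence $\CC_\infty(\Omega)$ is a neighbourhood of $\Omega$, and attractivity follows from (i).

Since $\Omega$ is compact, this open set contains some $N_\rho(\Omega)$ with $\rho>0$. By (i), trajectories starting in $N_\rho(\Omega)$ lie in $\Omega$ from time $1$ on, so $\delta=\min\{\varepsilon,\rho\}$ gives stability.
\end{proof}

\begin{remark}
In comparison with \citet{anderson2025}, the projection identity takes the place of the uniform-continuity argument in their Proposition~3, and is applied to a single set. Their summability argument (Proposition~2), boundary gaps and distance estimate (Definition~8 and Proposition~4), and covering construction of a decrease rate (Proposition~5) have no counterpart here. The inequality $\kappa(z)\le\kappa(x)-1$ does appear in their proof, where it is converted into a decrease of the function
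\begin{equation}\label{eq:oldL}
x\mapsto\min\big\{d(y,\Omega)\colon y\in\partial_\X\CC^{\kappa(x)}(\Omega)\big\},
\end{equation}
with $\partial_\X$ the boundary relative to $\X$. The conversion is unnecessary because $\kappa$ takes values in $\N$.

Avoiding boundaries also covers cases where \eqref{eq:oldL} is undefined. For $\X=[-1,1]$, $f_i\equiv0$ and the RCCS $\Omega=[-\frac12,\frac12]$, the set $\CC(\Omega)=\X$ has empty relative boundary.
\end{remark}

\subsection{Domain of attraction}\label{sec:cons}

The same tools recover the strict nesting of the controllable sets. They also show that no switching rule attracts more states than \eqref{eq:law}, so that no AG-function can certify a larger region than Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:domain}
Let $\Omega$ be a RCCS for system~\eqref{eq:sys}. Then $\CC^k(\Omega)\subseteq\inte(\CC^{k+1}(\Omega))$ for all $k\in\N$. The set $\CC_\infty(\Omega)$ is open, $\kappa$ is bounded on each of its compact subsets, and $\D(\Omega)=\CC_\infty(\Omega)$.
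\end{corollary}
\begin{proof}
The sets $U_k:=\CC^k(\inte(\Omega))$ are open by Proposition~\ref{prop:open}. Applying $\CC^k$ to $U_0\subseteq\Omega\subseteq U_1\subseteq\CC(\Omega)$ gives
\[
U_k\subseteq\CC^k(\Omega)\subseteq U_{k+1}\subseteq\CC^{k+1}(\Omega).
\]
This proves the nesting, and shows that $\CC_\infty(\Omega)$ is the increasing union of the open sets $U_k$. Each compact subset thus lies in some $U_N\subseteq\CC^N(\Omega)$.

Theorem~\ref{thm:main} gives $\CC_\infty(\Omega)\subseteq\D(\Omega)$. Conversely, take $x\notin\CC_\infty(\Omega)$ and any mode $i$. If the compact set $\bPhi(x,i)$ were contained in $\CC_\infty(\Omega)$, it would lie in some $\CC^N(\Omega)$, forcing $x\in\CC^{N+1}(\Omega)$. Hence, against any rule, the uncertainty can be chosen step by step to keep the state outside $\CC_\infty(\Omega)\supseteq N_\rho(\Omega)$, and $x\notin\D(\Omega)$.
\end{proof}

\subsection{Recovering an AG-function}

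Although the proof needs no AG-function, one can be read off afterwards. We restate Definition~6 of \citet{anderson2025}.

\begin{definition}\textbf{(AG-function.)}
A function $L\colon\X\to\R_{\ge0}$ vanishing exactly on a RCIS $\Omega$ is an \emph{AG-function} if there are a value $R>0$ attained by $d(\cdot,\Omega)$ on $\X$ and a non-decreasing $\eta\colon[0,R]\to\R_{\ge0}$, vanishing exactly at $0$, such that
\begin{equation}\label{eq:AG}
\min_{i\in\N_q}\ \sup_{z\in\bPhi(x,i)}L(z)-L(x)\le-\eta(d(x,\Omega))
\end{equation}
whenever $L(x)\le L_R^*:=\inf\{L(y)\colon y\in\X,\ d(y,\Omega)=R\}$.
\end{definition}

\begin{corollary}
Let $\Omega$ be a RCCS for system~\eqref{eq:sys}.
\begin{enumerate}
\item[(i)] If $\Omega$ is not open in $\X$ (for instance, if $\X$ is connected and $\Omega\ne\X$), then $d(\cdot,\Omega)$ is an AG-function.
\item[(ii)] More generally, an AG-function exists whenever $\CC(\Omega)\ne\Omega$.
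\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), there are states outside $\Omega$ arbitrarily close to it. Choose $x_0$ with $0<R:=d(x_0,\Omega)\le\rho$, where $\rho$ is as in Theorem~\ref{thm:main}, and let $L:=d(\cdot,\Omega)$. In case (ii), choose $x_0\in\CC(\Omega)\setminus\Omega$, put $R:=d(x_0,\Omega)$, and let $L:=d(\cdot,\Omega)$ on $\CC(\Omega)$ and $L:=R+1$ elsewhere.

In both cases $L_R^*=R$ and $\{x\in\X\colon L(x)\le R\}=N_R(\Omega)\cap\CC(\Omega)$. From any $x$ in this set, some mode sends all successors into $\Omega$. The left-hand side of \eqref{eq:AG} then equals $-d(x,\Omega)$, so $\eta(r)=r$ works.
\end{proof}

\begin{remark}
The condition $\CC(\Omega)\neq\Omega$ is used implicitly in the construction of \citet[Proposition~5]{anderson2025}, and cannot simply be dropped. For $\X=\{0,1\}$ and $f_i(x,w)=x$, the RCCS $\Omega=\{0\}$ has no AG-function, since $R$ must equal $1$ and \eqref{eq:AG} fails at $x=1$. Theorem~\ref{thm:main} needs no such condition: in this example $\D(\Omega)=\Omega$ is itself a neighbourhood of $\Omega$.
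\end{remark}

\section{Nonlinear Case Study: A Saturated Scalar System}\label{sec:example}

Let $\X=[-4,4]$ and $\W=[-\frac18,\frac18]$, write $\sat(y):=\max\{-4,\min\{y,4\}\}$, and consider
\[
f_1(x,w)=\sat\big(\tfrac32x-1+w\big),\qquad f_2(x,w)=\sat\big(\tfrac32x+1+w\big).
\]
Mode~1 sends $[0,\frac32]$ into $[-\frac98,\frac{11}8]$, and mode~2 acts symmetrically on $[-\frac32,0]$. Hence $\Omega=[-\frac32,\frac32]$ is a RCCS.

For $\frac98\le a<4$, we have $\CC(1,[-a,a])=[\frac23(\frac98-a),\frac23(a+\frac78)]$. This interval contains $0$, and $\CC(2,[-a,a])$ is its reflection. It follows that
\[
\CC^k(\Omega)=[-a_k,a_k],\qquad a_k=\tfrac74-\tfrac14\big(\tfrac23\big)^k.
\]
The law \eqref{eq:law} brings every state with $|x|\le a_k$ into $\Omega$ within $k$ steps, and one may take $\rho=a_1-a_0=\frac1{12}$. By Corollary~\ref{cor:domain}, $\D(\Omega)=(-\frac74,\frac74)$.

In contrast, no mode sequence fixed in advance achieves robust convergence from any initial state. Suppose one did, and consider its two trajectories with $w\equiv\frac18$ and $w\equiv0$. The points $\pm4$ are fixed under both modes and all uncertainties, so neither trajectory visits them, and the saturation never acts. The difference of the trajectories then obeys $e(0)=0$ and $e(k+1)=\frac32e(k)+\frac18$. It is unbounded, which contradicts $|e(k)|\le8$. This proves the claim in Remark~\ref{rem:feedback}.

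\section{Conclusion}

For switched systems with continuous modes and compact state and uncertainty sets, the feedback attractivity of a compact robust control contractive set follows from a projection argument and a count of steps. The same reasoning gives finite-time convergence, Lyapunov stability and the exact domain of attraction. AG-functions remain of interest for invariant sets that are not contractive, where convergence may be only asymptotic. Computing the controllable sets needed to implement the law is a separate problem, which we have not addressed.

\end{document}
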